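# CostAMP: Reaching the Exact Limit of Finite-Sum Least Squares under Heterogeneous Sampling Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the components of a finite sum have different evaluation costs, the best sampling distribution for stochastic gradient descent is known. We ask what an arbitrary algorithm can achieve, and answer exactly for ridge regression on high-dimensional Gaussian data split into blocks of arbitrary sizes, covariances and costs. For every order of visiting the components, the least mean squared error of any algorithm is obtained by iterating the Marchenko–Pastur equation one term at a time in that order. The lower bound allows randomization, unlimited memory, and adaptive choices of components and query points. A simple incremental method, CostAMP, attains it. For proportional covariances, a convex program gives the optimal cost of linear convergence within a factor of two, and the factor tends to one when each type of component has many copies. In that limit, independent importance sampling costs at least twice the optimum. The square-root sampling frequencies of HeteRSGD reappear as the optimal ones for ill-conditioned problems. The exact error formula extends to delays and local steps.

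## 1 INTRODUCTION

This paper studies the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac\lambda2\|x\|^2+\sum_{i=1}^n f_i(x),\tag{1.1}$$

where an evaluation of $f_i$ and its gradient has mean cost $c_i$. The components may be clients in a federated system, or data blocks held on devices of different speeds.

Chen et al. (2023) showed that stochastic gradient descent (SGD) should draw component $i$ with probability proportional to $\|\nabla f_i(x^*)\|/\sqrt{c_i}$. Their algorithm, HeteRSGD, is asymptotically optimal among SGD schemes based on importance sampling (IS). That comparison leaves out methods that store gradients, use momentum, or choose components deterministically. Such methods can converge linearly, and for them the choice of components determines the exponent. Worst-case bounds that lose constant factors cannot identify the best choice. This leads to the question:

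*What is the least error that any algorithm can reach at a given sampling cost, and which components should it sample?* (Q)

We answer (Q) for least squares with Gaussian data in high dimension, a standard model of average-case analysis. In the isotropic case the answer is short. Suppose that component $i$ holds $\alpha_id$ observations. After $t$ queries, the least possible mean squared distance to the minimizer is $v_t-v_*$, where

$$\frac1{v_t}=\lambda+\sum_{i\text{ visited}}\frac{\alpha_i}{1+v_{t_i-1}},\qquad \frac1{v_*}=\lambda+\sum_{i=1}^n\frac{\alpha_i}{1+v_*},$$

and $t_i\le t$ is the time of the last visit to component $i$. The second equation is the Marchenko–Pastur equation. The first is the same equation with stale terms. Designing an optimal algorithm thus becomes a deterministic scheduling problem.

Our contributions are the following.

1. We determine the least error of any algorithm on any schedule, for arbitrary block covariances, and give an algorithm that attains it (Theorem 4.1).
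2. For proportional covariances, we derive an efficiency metric that governs the optimal cost over all algorithms (Theorem 4.3).
3. We compute the corresponding costs for independent sampling and for full-gradient methods, and identify the regime in which the HeteRSGD frequencies are optimal (Section 4.3).
4. We extend the exact formula to any fixed pattern of delays and local steps (Theorem 5.1).

These are average-case results. The dimension tends to infinity first, the covariances are known, and the ridge parameter matches the signal strength.

**Related Work** Mohri et al. (2026) prove finite-time guarantees and a lower bound for cost-aware SGD on convex Lipschitz sums. Woodworth and Srebro (2016) bound the worst-case complexity of finite sums with equal costs, and Kovalev and Borodich (2024) give separate query counts for the terms of a sum. These results concern orders of magnitude. Query lower bounds for a single matrix appear in Braverman et al. (2020), who analyze what remains hidden of a Wishart matrix after adaptive queries, and in Dereziński et al. (2026).

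The closest exact results concern methods that use the whole data matrix in every iteration. Pedregosa and Scieur (2020) find average-case optimal gradient methods for quadratics. Celentano et al. (2020) and Montanari and Wu (2024) prove that Bayesian approximate message passing (AMP) is optimal among first-order methods with Lipschitz updates. Our lower bound treats each component separately, allows an adaptive schedule, and requires no regularity of the algorithm. It rests on an exact description of the posterior as a mixture of Gaussians.

CostAMP follows the design principle of AMP (Donoho et al., 2009), and its analysis uses the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). AMP has been analyzed for a single pass over mini-batches (Manoel et al., 2017) and for partial updates in spiked matrix models (Rossetti et al., 2024). Square-root frequencies, and a factor of two between random and periodic service, are familiar in scheduling with linear penalties for staleness (Ammar and Wong, 1985; Bar-Noy et al., 2002; Kadota et al., 2018). We adapt the convex relaxation used there.

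**Organization** Section 2 sets up the model and Section 3 gives the algorithm. Section 4 states the optimality results, and Section 5 extends them to distributed computation. Section 6 evaluates the formulas on an example, and Section 7 concludes. The proofs are in Appendices A–D.

## 2 SCHEDULES UNDER HETEROGENEOUS COSTS

**Notations** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\tau(M)=\operatorname{tr}(M)/d$ for a $d\times d$ matrix $M$. The orthogonal projection onto a subspace $Q$ is $P_Q$, and $P_Q^\perp=I-P_Q$. The mean cost of one pass is $C=\sum_ic_i$.

We use the random, additive costs of Chen et al. (2023).

**Assumption 2.1.** *A query to component $i$ has a nonnegative random cost with mean $c_i\in(0,\infty)$, independent of the data and of the past. The costs of the queries are added.*

**Assumption 2.2.** *The components are $f_i(x)=\frac12\|A_ix-y_i\|^2$, where*

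$$A_i=X_i\Sigma_i^{1/2},\qquad y_i=A_i\theta+\xi_i .$$

*The entries of $X_i\in\mathbb R^{m_i\times d}$ and $\xi_i\in\mathbb R^{m_i}$ are $\mathcal N(0,1/d)$, those of $\theta$ are $\mathcal N(0,1/(\lambda d))$, and all are independent. The matrices $\Sigma_i\succeq0$ are deterministic. As $d\to\infty$, the numbers $n$ and $\lambda>0$ are fixed, $\|\Sigma_i\|$ is bounded, and $\alpha_i:=m_i/d$ is bounded away from $0$ and $\infty$.*

The covariances need not commute. We denote the minimizer of (1.1) by $x^*$.

An *algorithm* knows $\lambda$ and all the $m_i,\Sigma_i,c_i$. At step $t$ it chooses an index $i_t$ and a point, and receives the value and gradient of $f_{i_t}$ at that point. After $T$ steps it stops and returns $\hat x$. All its choices, including $T$, are arbitrary measurable functions of its observations and of independent randomness. Its *schedule* is the possibly random sequence $\sigma=(i_1,\dots,i_T)$.

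To each schedule we attach a deterministic recursion. Start with $\beta^0=0\in\mathbb R^n$ and put

$$V_t=\Big(\lambda I+\sum_j\beta_j^t\Sigma_j\Big)^{-1},\qquad
\beta_i^t=\begin{cases}\dfrac{\alpha_i}{1+\tau(\Sigma_iV_{t-1})},&i=i_t,\\[2mm] \beta_i^{t-1},&i\ne i_t.\end{cases}\tag{2.1}$$

Informally, a visit to component $i$ produces a noisy observation of $\theta$ with precision $\beta_i\Sigma_i$. The observation is more precise when the query point is more accurate. A later visit replaces it with a better one.

We use one result from random matrix theory, the Marchenko–Pastur law for several covariances (Benaych-Georges and Couillet, 2016). Under Assumption 2.2, the equation

$$V_*=\Big(\lambda I+\sum_i\frac{\alpha_i\Sigma_i}{1+\tau(\Sigma_iV_*)}\Big)^{-1}$$

has a unique positive definite solution, and the Hessian $H=\lambda I+\sum_iA_i^TA_i$ satisfies

$$\mathbb E\,\tau(H^{-1})-\tau(V_*)\to0.\tag{2.2}$$

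We define the *error of a schedule* as

$$\mathcal E_d(\sigma):=\tau(V_T)-\tau(V_*).$$

## 3 THE CostAMP ALGORITHM

Like MISO (Mairal, 2015), Algorithm 1 keeps a quadratic model of each component:

$$\langle G_i,x\rangle+\frac{\beta_i}2\langle x-z_i,\Sigma_i(x-z_i)\rangle .$$

It moves to the minimizer of the ridge term plus these models. The curvatures follow (2.1). The stored vector $G_i$ is a weighted average of past gradients, and this averaging implements the Onsager correction of AMP.

**Algorithm 1** CostAMP

**Require:** $\lambda$, the pairs $(\alpha_i,\Sigma_i)$, and a schedule $(i_1,\dots,i_T)$.

1. Set $x_0=0$, $V_0=I/\lambda$, and $(\beta_i,z_i,G_i)=(0,0,0)$ for all $i$.
2. For $t=1,\dots,T$:
   - Set $i=i_t$ and $e=\tau(\Sigma_iV_{t-1})$.
   - Query $\nabla f_i(x_{t-1})$ and set $G_i\leftarrow(\nabla f_i(x_{t-1})+eG_i)/(1+e)$.
   - Set $\beta_i\leftarrow\alpha_i/(1+e)$ and $z_i\leftarrow x_{t-1}$.
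   - Set $V_t=(\lambda I+\sum_j\beta_j\Sigma_j)^{-1}$ and $x_t=V_t\sum_j(\beta_j\Sigma_jz_j-G_j)$.
3. Return $x_T$.

The algorithm stores two vectors per component. When the covariances are multiples of the identity, a step takes one gradient and $O(d)$ further operations. The costs enter only through the schedule, which we choose in Section 4.2.

## 4 CONVERGENCE ANALYSIS

We first give the exact error on every schedule. We then optimize the schedule, compare it with existing schemes, and state a bound in finite dimension. Assumptions 2.1 and 2.2 hold throughout.

### 4.1 Exact Error

**Theorem 4.1.** *As $d\to\infty$, the following hold.*

*(i) Every sequence of algorithms with $T/d\to0$ in probability satisfies*

$$\mathbb E\|\hat x-x^*\|^2\ \ge\ \mathbb E\,\mathcal E_d(\sigma)-o(1).$$

*(ii) On every fixed schedule $\sigma$, Algorithm 1 satisfies*

$$\mathbb E\|x_T-x^*\|^2=\mathcal E_d(\sigma)+o(1).$$

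The proofs are in Appendices A and B. With deterministic costs and a fixed budget $B$, only finitely many schedules are affordable. The answer to (Q) is therefore

$$\inf_{\text{algorithms of cost}\le B}\mathbb E\|\hat x-x^*\|^2=\min_{\sigma:\ \sum_tc_{i_t}\le B}\mathcal E_d(\sigma)+o(1).$$

In particular, an optimal schedule can be fixed before any data are seen.

### 4.2 Optimal Sampling Cost

To solve the scheduling problem, we let the components share a covariance up to scale.

**Assumption 4.2.** *We have $\Sigma_i=s_i\Sigma$ with fixed $s_i>0$. The ratios $\alpha_i$ converge, and the empirical spectral distribution of $\Sigma$ converges weakly to a law $\nu\neq\delta_0$.*

Under this assumption, $\alpha_i$ denotes the limiting ratio. Put

$$\psi(P)=\int\frac{a}{\lambda+Pa}\,d\nu(a).$$

Let $v_*>0$ and $P_*$ solve $v_*=\psi(P_*)$ and $P_*=\sum_i\alpha_is_i/(1+s_iv_*)$. Define

$$w_i=-\psi'(P_*)\frac{\alpha_is_i^2}{(1+s_iv_*)^2},\qquad W=\sum_iw_i .$$

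Appendix C shows that $v_*$ is unique and $0<W<1$. Our efficiency metric is the value of a convex program:

$$K^*:=\min_{h\in(0,\infty)^n}\Big\{\sum_i\frac{c_i}{h_i}\ :\ \sum_iw_i\,\frac{e^{h_i}-1}{h_i}\le1\Big\}.\tag{4.1}$$

The variable $h_i$ represents the decrease in the logarithm of the error between two visits to component $i$.

Call a sequence of algorithms $\epsilon$-accurate if $\limsup_d\mathbb E\|\hat x-x^*\|^2\le\epsilon$. Let $\mathrm{Cost}(\epsilon)$ be the infimum, over all such sequences, of the upper limit of the expected cost. Group the components into classes with equal $(\alpha_i,s_i,c_i)$, and let $R\ge1$ be the smallest class size.

**Theorem 4.3.** *Under Assumption 4.2, as $\epsilon\to0$,*

$$K^*-o(1)\ \le\ \frac{\mathrm{Cost}(\epsilon)}{\log(1/\epsilon)}\ \le\ \Big(1+\frac1R\Big)K^*+o(1).$$

The upper bound is attained by Algorithm 1 on the following schedule. Let $h$ solve (4.1). A class $g$ with $R_g$ members receives a query at each positive multiple of $h_g/(R_g+1)$ on a virtual clock, and its members take turns.

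The optimality conditions of (4.1) are

$$(h_i-1)e^{h_i}+1=\mu\,c_i/w_i,\tag{4.2}$$

where $\mu>0$ makes the constraint tight. Hence $h$ can be found by nested bisection. When the $h_i$ are small, the left side is about $h_i^2/2$, so the frequencies $1/h_i$ are proportional to $\sqrt{w_i/c_i}$. When the $h_i$ are large, they depend only logarithmically on the costs.

### 4.3 Comparison with Existing Sampling Schemes

Put

$$\rho=\Big(\sum_i\sqrt{w_ic_i}\Big)^2,\qquad K_{\rm IS}=C+\frac{\rho}{1-W}.$$

We say that a family of algorithms has *rate constant* $K$ if $\mathrm{Cost}(\epsilon)$, restricted to that family, equals $(K+o(1))\log(1/\epsilon)$.

**Proposition 4.4.** *Under Assumption 4.2, the following hold.*

*(i) The metric satisfies*

$$\frac{\rho}{2(1-W)}\ \le\ K^*\ \le\ \frac{\rho}{2(1-W)}+\frac C2=\frac{K_{\rm IS}}2 .$$

*(ii) Consider algorithms that draw a preset number of indices independently from a fixed positive distribution $p$, and are otherwise arbitrary. They have a rate constant $K(p)$, and*

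$$(1-1/n)K_{\rm IS}\le\inf_pK(p)\le K_{\rm IS}.$$

*The upper bound holds for $p_i\propto1+\frac{\sqrt\rho}{1-W}\sqrt{w_i/c_i}$.*

*(iii) Algorithms that run a preset number of rounds, querying all components simultaneously in each, have rate constant $C/\log(1/W)$.*

Thus independent sampling costs at least $2(1-1/n)/(1+1/R)$ times the optimum, however the gradients are used.

To compare with HeteRSGD, suppose that the $s_i$ are equal, so that $w_i\propto\alpha_i$. Divide the ridge term equally among the observations. Their gradients at $x^*$ are then exchangeable and sum to zero. Consequently, the mean squared gradient of component $i$ at $x^*$ is proportional to $\alpha_i(1-\alpha_i/\sum_j\alpha_j)$.

When each component holds a small share of the data, $\sqrt{w_i/c_i}$ is therefore proportional to the HeteRSGD weight. Likewise, $\rho$ is proportional to the optimal value of the metric of Chen et al. (2023). In the ill-conditioned limit $W\to1$, with $R$ large, their frequencies are optimal among all algorithms, provided the visits are periodic. Away from this limit, (4.2) gives the correction.

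### 4.4 Finite-Dimensional Bound

Theorem 4.1(i) follows from a bound that holds in every dimension. Let

$$\kappa=\lambda^{-1}\max(1,\|\Sigma_1\|,\dots,\|\Sigma_n\|),\qquad m=\min(d,m_1,\dots,m_n).$$

**Theorem 4.5.** *Let $N\ge1$ be an integer, let $0<\ell\le m$, and suppose that*

$$\eta:=(1+\kappa)\big(3N/d+6\sqrt{\ell/m}\big)<1 .$$

*For every algorithm, with probability at least $1-(N+1)(n+1)e^{-\ell}$, either $T>N$ or*

$$\|\hat x-\theta\|^2\ge(1-\eta)\,\tau(V_T)-\eta .$$

*Here $V_T$ is computed along the realized schedule.*

## 5 EXTENSION

In a distributed system, a query may have to be chosen before some earlier answers arrive. A *pattern* consists of a fixed schedule and sets $D_t\subseteq\{1,\dots,t-1\}$ for $1\le t\le T+1$. We require two properties:

- If $s\in D_t$, then $D_s\subseteq D_t$.
- For $t\le T$, the set $D_t$ contains all earlier queries to component $i_t$.

An algorithm *follows* the pattern if its $t$-th query point depends only on its randomness and on the answers indexed by $D_t$. Its output may use the answers indexed by $D_{T+1}$.

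Define $V^{(t)}=(\lambda I+\sum_j\beta_j^{(t)}\Sigma_j)^{-1}$ recursively. If $s$ is the last query to $j$ in $D_t$, set $\beta_j^{(t)}=\alpha_j/(1+\tau(\Sigma_jV^{(s)}))$. If there is no such query, set $\beta_j^{(t)}=0$.

**Theorem 5.1.** *For every fixed pattern, the infimum of $\mathbb E\|\hat x-x^*\|^2$ over algorithms that follow it is*

$$\tau(V^{(T+1)})-\tau(V_*)+o(1).$$

*It is attained by Algorithm 1 when each step uses the latest triples $(\beta_j,z_j,G_j)$ available to it.*

This gives the exact value of local training in our model. Take $n\ge2$ clients with identical parameters under Assumption 4.2. Between communication rounds, each client makes $k$ queries to its own component. Appendix D shows that the optimal error contracts per round by a factor tending to $q_k$, where

$$1-q_k=(1-W)\frac{1-(W/n)^k}{1-W/n}.\tag{5.1}$$

No number of local steps multiplies the decrement $1-q_1$ by more than $n/(n-1)$.

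## 6 NUMERICAL ILLUSTRATION

The values below come from the formulas above; they are not simulations. Take $n=1000$, $\Sigma_i=I$, $\alpha_i=1/1000$ and $\lambda=1/9900$. Then $v_*=99$ and $W=0.9801$. Let 900 components cost $1$ and the other 100 cost $100$, so that $C=10900$ and $\rho=3610\,W$.

| Best algorithm using | Rate constant divided by $C$ |
|---|---|
| Uniform independent sampling | 50.3 |
| Full gradients | 49.7 |
| Optimal independent sampling | 17.3 |
| Any schedule | between 8.1 and 8.8 |

## 7 CONCLUSION

For Gaussian least squares in high dimension, the recursion (2.1) gives the exact value of every sampling schedule, and CostAMP attains that value. Two questions remain. For non-proportional covariances, we characterize the optimal cost only as a minimum over schedules and have no analogue of (4.1). For unknown covariances, the lower bound still holds, but we do not know the exact limit.

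# Supplementary Materials

## A PROOFS FOR THEOREMS 4.5 AND 4.1(i)

We use two standard facts.

**Gaussian conditioning.** Suppose that a matrix $X$ with i.i.d. centered Gaussian entries is observed through adaptively chosen products $Xq$ and $X^Tu$. Let $Q$ and $U$ be the spans of the chosen vectors. Given the observations, $P_U^\perp XP_Q^\perp$ has the law of $P_U^\perp X'P_Q^\perp$, where $X'$ is an independent copy of $X$. For several independent matrices, these remainders are conditionally independent. This follows by induction, because orthogonal projections of a standard Gaussian vector are independent.

**Tail bounds.** If $Y$ is a Gaussian vector with covariance $S$ and any mean, then

$$\mathbb P\big(\|Y\|^2<\operatorname{tr}S-2\|S\|_F\sqrt\ell\big)\le e^{-\ell}.\tag{A.1}$$

The centered case is Lemma 1 of Laurent and Massart (2000). A nonzero mean can only reduce the probability of a centered ball (Anderson, 1955). The same lemma gives $\mathbb P(\chi_k^2>k+2\sqrt{k\ell}+2\ell)\le e^{-\ell}$.

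We analyze an oracle that reveals more than the algorithm receives. For each visited component $i$, let

$$Q_i=\operatorname{span}\{\Sigma_i^{1/2}x:\ f_i\text{ has been queried at }x\},\qquad U_i=\operatorname{span}\{y_i\}+X_iQ_i .$$

The oracle reveals $y_i$, then $X_iP_{Q_i}$, and then $P_{U_i}X_i$. These determine all values and gradients received so far.

Let $\mathcal G_t$ be the $\sigma$-algebra generated by this information after $t$ queries and by the randomness of the algorithm and of the costs. Put

$$a_i(\theta)=\|P_{Q_i}^\perp\Sigma_i^{1/2}\theta\|^2,\qquad k_i=m_i-\dim U_i .$$

**Lemma A.1.** *Fix $t$. Given $\mathcal G_t$ and $\theta$, draw independent variables $Z_i\sim\chi^2_{k_i}$ for the visited components, and set*

$$\omega_i=\frac{Z_i}{d\,(1+a_i(\theta))}.$$

*Given $\mathcal G_t$ and $\omega$, the vector $\theta$ is Gaussian with covariance $\Gamma/d$, where*

$$\Gamma^{-1}=\lambda I+\sum_{i\text{ visited}}\Big(A_i^TP_{U_i}A_i+\omega_i\Sigma_i^{1/2}P_{Q_i}^\perp\Sigma_i^{1/2}\Big).$$

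*Proof.* Let $\phi_i$ be the density of $\mathcal N(0,I_{m_i}/d)$. Consider a reference law under which $\theta$ and the $X_i$ keep their distributions, $y_i$ has density $\phi_i$, and all are independent. The true law has density

$$\Lambda=\prod_i\frac{\phi_i(y_i-A_i\theta)}{\phi_i(y_i)}$$

with respect to it. Under the reference law, $\theta$ is independent of $\mathcal G_t$. By Bayes' formula, the true posterior density of $\theta$ is proportional to its prior density times $\mathbb E_{\rm ref}[\Lambda\mid\theta,\mathcal G_t]$.

Each unvisited component contributes a factor $1$ to this expectation. For a visited component, the inclusion $X_iQ_i\subseteq U_i$ gives

$$A_i\theta=P_{U_i}A_i\theta+P_{U_i}^\perp X_iP_{Q_i}^\perp\Sigma_i^{1/2}\theta .$$

By Gaussian conditioning under the reference law, the last term is conditionally $\mathcal N(0,a_i(\theta)P_{U_i}^\perp/d)$, independently across $i$. Hence the conditional expectation of $\phi_i(y_i-A_i\theta)$ is the density of

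$$\mathcal N\big(0,\ (I+a_i(\theta)P_{U_i}^\perp)/d\big)$$

at the point $y_i-P_{U_i}A_i\theta$. This point lies in $U_i$. The posterior density is therefore proportional to

$$\exp\Big(-\frac d2\Big[\lambda\|\theta\|^2+\sum_i\|y_i-P_{U_i}A_i\theta\|^2\Big]\Big)\prod_i(1+a_i(\theta))^{-k_i/2},$$

where $i$ ranges over the visited components.

As a function of $\theta$, the conditional density of $\omega_i$ is proportional to

$$(1+a_i(\theta))^{k_i/2}\exp\big(-d\,\omega_ia_i(\theta)/2\big).$$

If $k_i=0$, then $\omega_i=0$ and this factor is $1$. On multiplying, the powers of $1+a_i(\theta)$ cancel. What remains is the stated Gaussian density. □

*Proof of Theorem 4.5.* Put $\zeta=\kappa(3N/d+2\sqrt{\ell/m})$. At each time $t\le N$ reached by the algorithm, define a $\mathcal G_t$-measurable pair $(M,Q)$ as follows.

- If the algorithm stops, take $M=I$ and $Q=\operatorname{span}\{\hat x\}$.
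- If $t<N$ and it next queries $(i,x)$, take $M=\Sigma_i$ and $Q=Q_i+\operatorname{span}\{\Sigma_i^{1/2}x\}$.

In both cases $\dim Q\le N$ and $\|M\|/\lambda\le\kappa$. We show that, with the stated probability,

$$\|P_Q^\perp M^{1/2}\theta\|^2\ge(1-\eta)\tau(MV_t)-\zeta\tag{A.2}$$

holds at all these times. At the stopping time this implies the theorem, since $\zeta\le\eta$.

For each $t$, draw the auxiliary variables of Lemma A.1. Let $\Omega_t$ be the event that $\omega_i\le\beta_i^t/(1-\eta)$ for all visited $i$. This event is determined by $(\mathcal G_t,\omega)$. On $\Omega_t$,

$$\Gamma^{-1}\preceq(1-\eta)^{-1}V_t^{-1}+\sum_iA_i^TP_{U_i}A_i .$$

The last sum has rank at most $2N$. Thus $\Gamma\succeq(1-\eta)V_t-E$ for a matrix $0\preceq E\preceq I/\lambda$ of rank at most $2N$. Also, $\Gamma\preceq I/\lambda$. The conditional covariance $S$ of $P_Q^\perp M^{1/2}\theta$ therefore satisfies

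$$\operatorname{tr}S\ge\tau(M\Gamma)-\frac{\kappa N}d\ge(1-\eta)\tau(MV_t)-\frac{3\kappa N}d,\qquad\|S\|_F\le\frac\kappa{\sqrt d}.$$

By (A.1), the probability that $\Omega_t$ holds and (A.2) fails is at most $e^{-\ell}$. Moreover, each $Z_i$ exceeds $m_i(1+4\sqrt{\ell/m})$ with probability at most $e^{-\ell}$. Exclude all these events for $0\le t\le N$. Their total probability is at most $(N+1)(n+1)e^{-\ell}$.

We now prove $\Omega_t$, and hence (A.2), by induction. The event $\Omega_0$ holds trivially. Suppose that component $i$ was last queried at step $s\le t$, and put $e=\tau(\Sigma_iV_{s-1})\le\kappa$. The bound (A.2) at time $s-1$ gives

$$1+a_i(\theta)\ge(1-\eta)(1+e)+\eta-\zeta\ge(1-\eta)(1+e)\big(1+4\sqrt{\ell/m}\big),$$

because $\eta-\zeta\ge4(1+\kappa)\sqrt{\ell/m}$. It follows that

$$\omega_i\le\frac{\alpha_i}{(1-\eta)(1+e)}=\frac{\beta_i^t}{1-\eta}.$$

This proves $\Omega_t$. □

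*Proof of Theorem 4.1(i).* Given all the data $(A_i,y_i)_i$, the density of $\theta$ is proportional to $e^{-df}$. Its mean is $x^*$ and its covariance is $H^{-1}/d$. By orthogonality and (2.2), every algorithm satisfies

$$\mathbb E\|\hat x-x^*\|^2=\mathbb E\|\hat x-\theta\|^2-\mathbb E\,\tau(H^{-1})=\mathbb E\|\hat x-\theta\|^2-\tau(V_*)+o(1).\tag{A.3}$$

Choose $N=o(d)$ with $\mathbb P(T>N)\to0$, and apply Theorem 4.5 with $\ell=2\log d$. Since $0\le\tau(V_T)\le1/\lambda$, we obtain $\mathbb E\|\hat x-\theta\|^2\ge\mathbb E\,\tau(V_T)-o(1)$. Substituting in (A.3) proves the claim. □

## B PROOF FOR THEOREM 4.1(ii)

We write $a\approx b$ when $\|a-b\|\to0$ in probability.

**Lemma B.1.** *Consider a fixed finite sequence of products $X_iq$ or $X_i^Tu$. Suppose that each vector is a function of $\theta$, the $\xi_j$, and earlier products. On an enlarged probability space, there are subspaces $Q_i,U_i$ containing the vectors used with $X_i$, and matrices $J_i,L_i$, such that*

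$$X_iP_{Q_i}\approx(J_i+L_i^T)P_{Q_i},\qquad X_i^TP_{U_i}\approx(J_i^T+L_i)P_{U_i}.\tag{B.1}$$

*They also satisfy*

$$J_i^TJ_i\approx\alpha_iP_{Q_i},\qquad J_i^T\xi_i\approx0,\tag{B.2}$$

*and, for every deterministic $M$ of bounded norm,*

$$L_i^TML_j\approx\mathbf 1_{\{i=j\}}\tau(M)P_{U_i},\qquad L_i^TM\theta\approx0.\tag{B.3}$$

*Proof.* Fix $i$ and drop the index. Orthonormalize the right vectors as $q_1,q_2,\dots$ and the left vectors as $u_1,u_2,\dots$. If a vector is already in the current span, add an arbitrary new direction.

Let $U_{<k}$ be the span of the left vectors used before $q_k$. Let $Q_{<l}$ be the span of the right vectors used before $u_l$. By Gaussian conditioning,

$$P_{U_{<k}}^\perp Xq_k=P_{U_{<k}}^\perp g_k,\qquad P_{Q_{<l}}^\perp X^Tu_l=P_{Q_{<l}}^\perp g_l',$$

where each $g_k$ and $g_l'$ has i.i.d. $\mathcal N(0,1/d)$ entries and is independent of everything before it. Define

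$$J=\sum_kg_kq_k^T,\qquad L=\sum_lg_l'u_l^T .$$

If $u_l$ precedes $q_k$, then $q_k\perp Q_{<l}$, so $\langle u_l,Xq_k\rangle=\langle g_l',q_k\rangle$. Hence

$$(X-J-L^T)q_k=-P_{U_{<k}}g_k-\sum_{u_l\text{ after }q_k}u_l\langle g_l',q_k\rangle\approx0 .$$

Indeed, each term involves the projection of a fresh Gaussian vector onto a subspace of bounded dimension. This proves the first half of (B.1), and the second half is symmetric.

Across all components, the finitely many vectors $g_k,g_l',\xi_j,\theta$ are independent Gaussians. Chebyshev's inequality, applied to their inner products and quadratic forms, gives (B.2) and (B.3). □

*Proof of Theorem 4.1(ii).* Introduce residuals $r_i$, initially zero. When component $i$ is queried at $x$, put $q=\Sigma_i^{1/2}(\theta-x)$ and update

$$r_i\leftarrow\frac{\xi_i+X_iq+e\,r_i}{1+e}.\tag{B.4}$$

Since $\nabla f_i(x)=-A_i^T(\xi_i+X_iq)$, we always have $G_i=-A_i^Tr_i$. A step thus consists of the products $X_iq$ and $X_i^Tr_i$, and Lemma B.1 applies.

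The norms of all these vectors are bounded by fixed polynomials in $\|\theta\|$, $\|\xi_j\|$ and $\|X_j\|$. They therefore have moments of every order bounded uniformly in $d$.

For a visited component $j$, let $e_j$ be the value of $e$ at its last visit, and put $q_j=\Sigma_j^{1/2}(\theta-z_j)$. We prove by induction that

$$(1+e_j)r_j\approx\xi_j+J_jq_j,\qquad\|q_j\|^2\approx e_j.\tag{B.5}$$

Assume (B.5) after $t$ steps. From (B.2) and $\|\xi_j\|^2\approx\alpha_j$ we get

$$\|r_j\|^2\approx\beta_j,\qquad J_j^Tr_j\approx\beta_jq_j .$$

By (B.1), it follows that

$$\beta_j\Sigma_jz_j-G_j\approx\beta_j\Sigma_j\theta+\Sigma_j^{1/2}L_jr_j .$$

For an unvisited component, both sides are zero. Substituting in the definition of $x_t$ gives

$$\theta-x_t\approx V_t\Big(\lambda\theta-\sum_j\Sigma_j^{1/2}L_jr_j\Big).\tag{B.6}$$

For deterministic $M$ of bounded norm, we have $\langle\theta,M\theta\rangle\approx\tau(M)/\lambda$. Together with (B.3), this yields

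$$\langle\theta-x_t,M(\theta-x_t)\rangle\approx\tau\Big(V_tMV_t\Big[\lambda I+\sum_j\beta_j\Sigma_j\Big]\Big)=\tau(MV_t).\tag{B.7}$$

Suppose that the next query is to component $i$. Then $q=\Sigma_i^{1/2}(\theta-x_t)$ and $e=\tau(\Sigma_iV_t)$. Equation (B.7) gives $\|q\|^2\approx e$. Equations (B.3) and (B.6) give $L_i^Tq\approx-e\,r_i$, so (B.1) implies

$$X_iq\approx J_iq-e\,r_i .$$

The last term cancels the term $e\,r_i$ in (B.4). This proves (B.5) after step $t+1$.

Finally, take $M=I$ and $t=T$ in (B.7). Uniform integrability gives $\mathbb E\|x_T-\theta\|^2=\tau(V_T)+o(1)$. The result follows from (A.3). □

## C PROOFS FOR THEOREM 4.3 AND PROPOSITION 4.4

### C.1 The Scalar Recursion

For $v\in[0,\infty]^n$, define

$$\Phi(v)=\psi\Big(\sum_i\frac{\alpha_is_i}{1+s_iv_i}\Big).$$

This function is positive, bounded, and strictly increasing in each coordinate. It is also concave on $[0,\infty)^n$. Indeed, for $a>0$ the integrand in $\psi$ equals $(\sum_{j=0}^n1/b_j)^{-1}$, with $b_0=a/\lambda$ and $b_i=(1+s_iv_i)/(\alpha_is_i)$, and the harmonic mean is concave.

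Hence $v\mapsto\Phi(v,\dots,v)$ has a unique fixed point $v_*>0$. The partial derivatives of $\Phi$ there are the $w_i$. Concavity gives $0<\Phi(0)\le v_*(1-W)$, so $W<1$.

Put $F(u)=\Phi(v_*\mathbf 1+u)-v_*$. On a fixed schedule, the limit of (2.1) as $d\to\infty$ is the following recursion. Start with $u_i^0=\infty$ for all $i$. Set $\Delta_t=F(u^t)$, and obtain $u^t$ from $u^{t-1}$ by replacing coordinate $i_t$ with $\Delta_{t-1}$. Then $\tau(\Sigma V_t)\to v_*+\Delta_t$.

We record four facts.

**(a)** We have $F(u)\le\sum_iw_iu_i$, by concavity.

**(b)** For each $\eta\in(0,1)$ there is $\epsilon_0\in(0,\Delta_0)$ such that, for $u\ge0$,

$$F(u)\le\epsilon_0\quad\Longrightarrow\quad F(u)\ge(1-\eta)\sum_iw_iu_i .$$

Indeed, strict monotonicity forces every coordinate to be small when $F(u)$ is small, and $F$ is differentiable at $0$.

**(c)** The sequence $\Delta_t$ is positive and nonincreasing, and $u_i^t\ge\Delta_{t-1}$ for all $i$. Both statements follow by induction from monotonicity. Moreover, $\Delta_t\ge b\Delta_{t-1}$ for a constant $b>0$. This is because one coordinate of $u^t$ equals $\Delta_{t-1}\le\Delta_0$, and $F$ is concave and increasing along that axis.

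**(d)** The limit $\mathcal E(\sigma)=\lim_d\mathcal E_d(\sigma)$ lies between two fixed positive multiples of $\Delta_T$. To see this, write $v_*+\Delta_T=\psi(P)$ with $P\in[0,P_*]$. The two quantities are

$$(P_*-P)\int\frac{a^j\,d\nu(a)}{(\lambda+Pa)(\lambda+P_*a)}$$

for $j=1$ and $j=2$, respectively.

### C.2 Proof of Theorem 4.3

Write $\varphi(h)=(e^h-1)/h=\int_0^1e^{ha}\,da$, which is convex. Let $K_\eta$ be the value of (4.1) when the right side of its constraint is $1/(1-\eta)$. The value is a finite convex function of that right side on $(W,\infty)$. Hence $K_\eta\to K^*$ as $\eta\to0$.

**Lower bound.** We first show that there is a constant $D_\eta$ such that every schedule satisfies

$$\sum_tc_{i_t}\ge K_\eta\log\frac1{\mathcal E(\sigma)}-D_\eta.\tag{C.1}$$

By (d), we may assume that $\Delta_T\le\epsilon_0$. Let $t_0$ be the first time with $\Delta_{t_0}\le\epsilon_0$. By (c), $\Delta_{t_0}\ge b\epsilon_0$. Put $S=\log(\Delta_{t_0}/\Delta_T)$. The case $S=0$ is absorbed into $D_\eta$, so assume $S>0$.

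For $s\in(0,S]$, let $t(s)$ be the first time with $\Delta_t\le\Delta_{t_0}e^{-s}$. Define

$$\pi_i(s)=u_i^{t(s)}e^s/\Delta_{t_0}.$$

Facts (b) and (c) give

$$(1-\eta)\sum_iw_i\pi_i(s)\le1,\qquad\pi_i(s)\ge1.\tag{C.2}$$

Let $N_i$ be the number of queries to component $i$. The interval $(0,S]$ splits into at most $N_i+1$ intervals on which $u_i^{t(s)}$ is constant. On each of them, $\pi_i$ is at least $1$ and is proportional to $e^s$. An interval of length $l$ therefore contributes at least $e^l-1$ to the integral of $\pi_i$.

With $h_i=S/(N_i+1)$, Jensen's inequality gives

$$\int_0^S\pi_i(s)\,ds\ge(N_i+1)(e^{h_i}-1)=S\varphi(h_i).$$

Integrating (C.2) shows that $h$ is feasible for $K_\eta$. Thus $\sum_ic_i(N_i+1)\ge SK_\eta$. Together with (d), this proves (C.1).

Now take an $\epsilon$-accurate sequence of algorithms with bounded expected cost. By Assumption 2.1, this cost equals $\mathbb E\sum_tc_{i_t}$, so $\mathbb ET$ is bounded. There are finitely many schedules of each length, and their errors are uniformly bounded. Hence $\mathbb E|\mathcal E_d(\sigma)-\mathcal E(\sigma)|\to0$.

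Theorem 4.1(i) now gives $\limsup_d\mathbb E\,\mathcal E(\sigma)\le\epsilon$. Taking expectations in (C.1) and applying Jensen's inequality yields

$$\mathrm{Cost}(\epsilon)\ge K_\eta\log(1/\epsilon)-D_\eta .$$

Divide by $\log(1/\epsilon)$, let $\epsilon\to0$, and then let $\eta\to0$.

**Upper bound.** The objective of (4.1) is strictly convex, so its minimizer is constant on each class. Use the schedule of Section 4.2, breaking ties arbitrarily. Every component has been visited by virtual time $s_0=\max_gh_g$. Put $D=\Delta_0e^{s_0}$.

We claim that a query at virtual time $s$ stores a value at most $De^{-s}$. This is clear for $s\le s_0$. For $s>s_0$, the $j$-th most recent query to class $g$ occurred no earlier than $s-jh_g/(R_g+1)$. By induction and (a), the stored value is at most

$$De^{-s}\sum_gw_g\sum_{j=1}^{R_g}e^{jh_g/(R_g+1)}\le De^{-s}\sum_gw_gR_g\varphi(h_g)\le De^{-s}.$$

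Here $w_g$ is the common weight of the members of class $g$. The first inequality is Jensen's, since $j/(R_g+1)$ is the mean of the $j$-th order statistic of $R_g$ independent uniform variables. This proves the claim.

By (d), the error falls below $\epsilon$ at virtual time $\log(1/\epsilon)+O(1)$. The cost per unit of virtual time is

$$\sum_g\frac{(R_g+1)c_g}{h_g}\le\Big(1+\frac1R\Big)K^* .$$

Theorem 4.1(ii) completes the proof. □

### C.3 Proof of Proposition 4.4

By the Cauchy–Schwarz inequality,

$$\min\Big\{\sum_i\frac{c_i}{b_i}\ :\ b_i>0,\ \sum_iw_ib_i\le1-W\Big\}=\frac\rho{1-W}.\tag{C.3}$$

The minimizer is $b_i^*=(1-W)\sqrt{c_i/(w_i\rho)}$.

(i) Since $\varphi(h)\ge1+h/2$, every feasible $h$ in (4.1) gives a feasible $b=h/2$ in (C.3). This proves the lower bound.

Comparing power series gives $\varphi(h)\le(1-h/2)^{-1}$ for $0<h<2$. Hence $h_i=2b_i^*/(1+b_i^*)$ is feasible in (4.1). Its objective value is $K_{\rm IS}/2$.

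(ii) First replace $F(u)$ with $\sum_iw_iu_i$, and start from a finite positive vector. Under independent sampling,

$$\mathbb Eu_i^t=(1-p_i)\,\mathbb Eu_i^{t-1}+p_i\sum_jw_j\,\mathbb Eu_j^{t-1}.$$

This nonnegative linear map has the positive eigenvector $(p_i/(p_i-\gamma))_i$ with eigenvalue $1-\gamma$. Here $\gamma\in(0,\min_ip_i)$ is the unique solution of

$$\sum_i\frac{w_ip_i}{p_i-\gamma}=1 .$$

The means therefore decay like $(1-\gamma)^t$.

The nonlinear recursion is bounded above by this linear one. Indeed, (a) gives $F(u)\le\sum_iw_i\min(u_i,D')$ with $D'=\Delta_0/\min_iw_i$, so we may start the linear recursion from $D'\mathbf 1$.

For a lower bound, condition on a fixed initial schedule that reaches $\Delta_t\le\epsilon_0$. This event has positive probability. Afterwards, (b) bounds the recursion below by the linear one with weights $(1-\eta)w_i$. Letting $\eta\to0$, we obtain $\mathbb E\Delta_t=(1-\gamma)^{t+o(t)}$.

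Theorem 4.1 and (d) now give

$$K(p)=\frac{\sum_ip_ic_i}{-\log(1-\gamma)}.$$

Put $b_i=\gamma/(p_i-\gamma)$. Then $\sum_iw_ib_i=1-W$ and $p_i=\gamma(1+1/b_i)$. Conversely, every positive $b$ with $\sum_iw_ib_i=1-W$ arises from some $p$. By (C.3),

$$\min_p\frac{\sum_ip_ic_i}\gamma=C+\frac\rho{1-W}=K_{\rm IS},$$

and the minimum is attained at the stated $p$. Since $\gamma<1/n$, we have $1-1/n\le\gamma/(-\log(1-\gamma))\le1$. This proves (ii).

(iii) Apply Theorem 5.1 to the pattern in which each query sees exactly the earlier rounds. One round maps $\Delta$ to $F(\Delta,\dots,\Delta)$. By (a), the iterates tend to zero, and the ratio of consecutive iterates tends to $W$. Each round has mean cost $C$. □

## D PROOFS FOR RESULTS IN SECTION 5

*Proof of Theorem 5.1.* The queries in $D_t$, performed in order, form the run of a sequential algorithm, because $s\in D_t$ implies $D_s\subseteq D_t$. Lemma A.1 therefore applies to the information they reveal.

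Let $s$ be the last query to component $j$ in $D_t$. The queries to $j$ in $D_t$ are then exactly those up to $s$. Their span $Q_j$ is determined by the information from $D_s$.

Now repeat the proof of Theorem 4.5 with $N=T$. For query $t$, use the information from $D_t$ and the matrix $V^{(t)}$ in (A.2). The bound (A.2) for query $s$ controls $a_j(\theta)$. As before, it gives $\omega_j\le\beta_j^{(t)}/(1-\eta)$, and hence (A.2) for query $t$. At $t=T+1$, combining this with (A.3) gives the lower bound.

For the upper bound, retain the triple and residual produced by every query. The induction in Appendix B uses only two properties. Each triple entering the current point satisfies (B.5). Also, the residual updated in (B.4) is the one entering that point.

The first property holds by induction on the query index. The second holds because $D_t$ contains the previous query to $i_t$, if there is one. Hence (B.7) holds with $V^{(t)}$ for every query point and for the output. Uniform integrability and (A.3) finish the proof. □

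*Proof of (5.1).* Put $w=W/n$. By symmetry, all clients store the same value $u$ at the start of a round. Starting from $u^{(0)}=u$, a client's local queries store

$$u^{(j)}=F(u^{(j-1)},u,\dots,u),\qquad j=1,\dots,k.$$

The derivative of the map $u\mapsto u^{(k)}$ at zero is

$$w^k+(W-w)\frac{1-w^k}{1-w}=q_k<1 .$$

By (a), $u^{(k)}\le q_ku$. The stored values therefore tend to zero, and their ratio over consecutive rounds tends to $q_k$. By the formula in (d), the error is asymptotically proportional to the stored value. □
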